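# A sharp threshold for the survival of trust in the all-or-nothing public goods game on random geometric networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who play the all-or-nothing public goods game on a network and learn by exponential moving average with rate $\alpha$. On finite networks consensus is known to be inevitable, while simulations on random geometric networks have suggested metastable disagreement and heavy-tailed waiting times. We prove that the infinite planar random geometric network has a sharp phase transition, located for slow learners at mean degree $2\log(1/\alpha)$. Below the threshold consensus never arrives: every agent keeps using both actions. Above it every agent eventually stops contributing, but the time this takes is heavy-tailed and has infinite mean. We also determine which finite networks are metastable for slow learners. They are exactly those for which the exponent of the payoff distribution lies strictly between the minimum degree and an explicit Perron eigenvalue.

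## 1 Introduction

Some joint projects fail as soon as one participant withdraws. Whether such a project goes ahead depends on what each participant has learned to expect of the others, and a larger group requires more trust. A network hosts groups of many sizes at once. We ask when its small groups can keep trust alive against its large ones, and we answer this question in the model of Meylahn [1].

### 1.1 Literature: Group size and learning

Group size and network heterogeneity have mostly been studied under evolutionary dynamics [3, 4]. For agents who learn by exponential moving average, Meylahn, den Boer and Mandjes [2] prove convergence to consensus in a fully mixed population with pairwise interactions.

Meylahn [1] extends this to the all-or-nothing game on finite connected networks. His simulations converge quickly on regular networks. On random geometric networks they often stall, with trust in the sparse regions and distrust in the dense ones. He conjectures that the consensus time is heavy-tailed, asks which networks allow metastable states, and suggests that linking small groups could sustain cooperation on a large scale.

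Arigapudi, Heller and Schreiber [5] find a related effect in a deterministic model without a network: heterogeneous sample sizes can make miscoordination stable.

### 1.2 Literature: Random environments

Our methods draw on work on the contact process.

- Survival by relaying between long-lived local structures appears in Pemantle [6].
- Multiscale proofs of extinction in random environments are due to Campanino and Klein [7] and Klein [8]. We follow their outline.
- Ménard and Singh [9] prove that the contact process on a random geometric graph has an extinction phase. We use their guiding principle that a structure with lifetime $e^w$ communicates over distances of order $w$.
- Slow relaxation caused by rare regions is known as a Griffiths effect; see Vojta [10].

These results do not apply to the learning process. Beliefs never reach zero, so any agent may contribute again after an arbitrarily long silence. There is also no spontaneous recovery, because full trust is absorbing: distrust must be carried into a trusting region from outside.

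### 1.3 Research gap and contributions

To our knowledge, neither the metastability nor the heavy tails observed in [1] have been proved. Our main result locates the boundary between permanent disagreement and universal defection on infinite random geometric networks, including its leading constant. It also establishes a heavy tail. For a fixed population size the argument of [1] gives a geometric tail, so we read that conjecture as a statement about large populations. Our second result answers the metastability question with a necessary and sufficient condition.

Both results concern small learning rates and the power-law payoff family that contains the simulations of [1]. We work with the random dynamics throughout.

## 2 The model

### 2.1 Base game

Each player contributes ($C$) or defects ($D$). Defection pays 1. Contribution pays a privately observed random amount $\lambda$ if everyone contributes, and 0 otherwise. We take the distribution function of $1/\lambda$ to be
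$$F(x)=x^{1/m},\qquad x\in[0,1],$$
with $m>1$ fixed. The simulations in [1] use $m=4$.

### 2.2 Population model

The agents are the vertices of a connected graph. Agent $v$ has degree $d_v$ and closed neighborhood $N[v]$. Each agent carries a Poisson clock of rate one. When the clock of $v$ rings, $v$ is *focal* and the agents in $N[v]$ play one game. On a finite graph the resulting sequence of games is that of [1].

### 2.3 Agent belief

The initial beliefs $x_i(0)$ are independent and uniform on $[0,1]$. After a game, each player $i$ replaces $x_i$ by $(1-\alpha)x_i+\alpha O$, where $O$ is the fraction of its co-players who contributed.

### 2.4 Agent actions

A myopic agent $i$ contributes to a game with focal agent $v$ with probability $F(x_i^{d_v})$. To realize this, each ring supplies each player with an independent uniform variable $U$, and
$$i\text{ contributes}\iff U\le x_i^{d_v/m}.$$
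The construction is *monotone*: with the clocks fixed, raising beliefs or lowering uniforms can only add contributions. Agent $i$ plays at rate $d_i+1$, and in state $x$ the mean of $O$ is
$$\Phi_i(x)=\frac1{d_i+1}\sum_{v\in N[i]}\frac1{d_v}\sum_{j\in N[v]\setminus\{i\}}x_j^{d_v/m}.\tag{1}$$

## 3 Public goods on networks

Take a Poisson process of intensity $\mu/\pi$ in the plane and join points at distance less than 1. The mean degree is $\mu$. For large $\mu$ there is almost surely a unique infinite component $G_\infty$ [11], on which we run the game.

The process is well defined. Consider time-ordered chains of rings before time $t$ that start in a given unit square and have $k$ distinct focal agents, consecutive ones within distance 2. Their expected number is at most $(4\mu t)^k/k!$. Hence every action depends on finitely many earlier rings.

### 3.1 Main theoretical results

**Theorem 1.** *Fix $m>1$ and $\gamma>0$ with $\gamma\ne2$. For all sufficiently small $\alpha$, the following holds at mean degree $\mu=\gamma\log(1/\alpha)$.*

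*(a) If $\gamma<2$, then almost surely every agent of $G_\infty$ takes each action in a fraction of its games whose lower limit is positive.*

*(b) If $\gamma>2$, then almost surely every agent of $G_\infty$ contributes only finitely often.*

*(c) Let $\gamma>2$. Add an agent at the origin, condition on it belonging to $G_\infty$, and let $\sigma$ be the time of its last contribution (zero if there is none). With $C$ depending only on $m$,*
$$\mathbb P(\sigma>t)\ge t^{-C\alpha\mu}\quad\text{for all large }t.$$
*In particular, $\sigma$ is finite but has infinite mean.*

The probabilities include the choice of the network. The threshold does not depend on $m$. By monotone coupling, the theorem therefore holds for every $F$ with $x^{1/m_1}\le F(x)\le x^{1/m_2}$, where $1<m_1\le m_2$.

For a finite connected graph, let $\delta$ be the minimum degree and $\rho$ the Perron eigenvalue of the matrix
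$$M_{ij}=\frac{|N[i]\cap N[j]|}{d_i+1}\quad(i\ne j),\qquad M_{ii}=0.$$
Row $i$ sums to the average degree in $N[i]$. Thus $\delta\le\rho$, with equality exactly for regular graphs.

**Theorem 2.** *Consider a connected graph on $N\ge2$ vertices that is not regular of degree $m$. There is a profile $x^*$ with*
$$x^*=\mathbf 0\ \text{ if } m\le\delta,\qquad x^*\in(0,1)^N\ \text{ if }\delta<m<\rho,\qquad x^*=\mathbf 1\ \text{ if } m\ge\rho,$$
*that has the following property. For every $\varepsilon>0$ there are $c,C>0$ such that, for all small $\alpha$,*
$$\mathbb P\big(\|x(t)-x^*\|_\infty\le\varepsilon\ \text{ for all } C/\alpha\le t\le e^{c/\alpha}\big)\ge1-\varepsilon .$$

So slow learners settle into metastable disagreement if and only if $\delta<m<\rho$, and the metastable profile is unique.

In §§3.2–3.5 we write
$$\ell=\log(1/\alpha),\qquad \Delta=\ell^{1.1}.$$
All estimates hold once $\alpha$ is small enough in terms of $m$ and $\gamma$. The constants $c,C$ do not depend on $\alpha$. Estimates about the dynamics are conditional on the network.

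### 3.2 Intermediate results

To treat both actions at once, let $z$ stand for either $x$ (*trust*) or $\mathbf 1-x$ (*doubt*). Call $C$, respectively $D$, the *favored* action. An agent's *observation* is the fraction of its co-players who take the favored action.

**Lemma 1 (Beliefs follow observations).** *Let $0<\epsilon\le1/4$ and $0<\beta\le1$. Suppose the mean observation of agent $i$ is at least $\beta$ before a stopping time $\zeta$. Put $t_0=0$ if $z_i(0)\ge(1-\epsilon)\beta$, and $t_0=2/(\epsilon\alpha)$ otherwise. Then*
$$\mathbb P\big(z_i(s)\le(1-2\epsilon)\beta\text{ for some }s\in[t_0,\,t\wedge\zeta]\big)\le(1+(d_i+1)t)\,e^{-\epsilon^2\beta/\alpha}.$$

*Proof.* Let $f=\exp(\epsilon((1-\epsilon)\beta-z_i)/\alpha)$ and $\kappa=\epsilon^2\beta/2$. At rate $d_i+1\ge2$ the agent makes an observation $O\in[0,1]$, which multiplies $f$ by $e^{\epsilon(z_i-O)}$. Before $\zeta$, convexity gives $\mathbb Ee^{-\epsilon O}\le\exp(-\epsilon(1-\epsilon/2)\beta)$.

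If $f\ge1$, the mean multiplier is therefore at most $e^{-\kappa}\le1-\kappa/2$. If $f<1$, it is at most $e^{1/4}$. In both cases the drift of $f$ is at most $-\kappa f+d_i+1$. Hence
$$e^{-\kappa(t_0-s)_+}f(s)-(d_i+1)s,$$
stopped at $\zeta$, is a supermartingale with initial value at most 1. On the event in question $f$ reaches $e^{\epsilon^2\beta/\alpha}$ at a time in $[t_0,t\wedge\zeta]$. Optional stopping gives the bound. ∎

The process *restricted to $H$* is the one in which agents outside $H$ never take the favored action. It bounds $z$ from below on $H$, and it uses only rings of agents in or adjacent to $H$.

A clique $Q$ is a *reservoir of level $\eta$* if the following holds for every $a\in(0,\eta]$: whenever $z\ge a/2$ on $Q$, each member has mean observation at least $4a$ in the process restricted to $Q$. A reservoir is *full* if $z\ge\eta$ on it. We need two examples.

- **Trust.** A leaf and its neighbor, of degree at most $d$, form a reservoir of level $(8(d+1))^{-m/(m-1)}$. Indeed, the leaf's games alone give both agents mean observation at least $(a/2)^{1/m}/(d+1)$.
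- **Doubt.** A clique of at least $\ell^{0.9}/6$ agents, all of degree at most $\Delta$, is a reservoir of level $\ell^{-1/2}$. Indeed, each mean observation is at least
$$\frac{|Q|(|Q|-1)}{(\Delta+1)\Delta}\big(1-e^{-a(|Q|-1)/(2m)}\big)\ge c\,\ell^{-0.4}\min(1,a\ell^{0.9})\ge4a.$$

Every agent of degree at least $\ell^{0.9}$ lies in a clique of the latter size: take the most populated of six equal sectors of its unit disc.

**Lemma 2 (Reservoirs persist and refill each other).** *Let $Q,Q'$ be reservoirs of level $\eta$, possibly equal, joined by a path of at most $R$ edges, where $R\ge1$. Let $H$ be the union of $Q$, $Q'$ and the path. Suppose all agents in or adjacent to $H$ have degree at most $\Delta$, and that*
$$t_R:=\exp(R\ell^8)\le t_{\max}:=\exp(\eta/(100\alpha)).$$
*The following holds in the process restricted to $H$.*

*(a) If $z\ge\alpha\ell^2$ on $Q$ at time 0, then with probability at least $1-\alpha$, $Q$ is full throughout $[\alpha^{-2},t_{\max}]$.*

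*(b) If $Q$ is full at time 0, then with probability at least $1-1/t_{\max}$, $Q'$ is full throughout $[t_R,t_{\max}]$.*

*Proof.* Suppose $z\ge a$ on $Q$ initially, with $a\le\eta$. Let $\zeta$ be the first time a member has $z_i\le a/2$. Apply Lemma 1 with $\epsilon=1/4$, once with $\beta=a$ and once with $\beta=4a$. For $t\ge8/\alpha$ this gives
$$\mathbb P\big(z>2a\text{ on }Q\text{ throughout }[8/\alpha,t]\big)\ge1-\ell^3t\,e^{-a/(16\alpha)}.\tag{2}$$
For $a=\eta$ and $t=t_{\max}$ the error is at most $t_{\max}^{-2}$. Part (a) follows by first using (2) at most $2\ell$ times with $t=8/\alpha$.

For (b), note that an agent of $H$ with $z_i\ge\beta_0:=\alpha/(2\Delta)$ takes the favored action with probability at least $\beta_0^\Delta/m\ge e^{-2\Delta\ell}$. When $Q$ is full, make the following attempt to fill $Q'$.

1. Spend one unit of time on each edge $ii'$ of the path in turn. Require that the only ring in $N[i]\cup N[i']$ is a single ring of $i$, at which $i$ takes the favored action. This leaves $z_{i'}\ge\alpha/\Delta$, and has probability at least $e^{-\ell^3}$ per edge.
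2. Spend $g+1$ further units, where $g=\lceil2\Delta\ell^2\rceil$. In each, require that the only ring in or adjacent to $Q'$ is a single ring of the path's endpoint, at which every member with $z_i\ge\beta_0$ takes the favored action. After the first such game all members have $z_i\ge\beta_0$. After the last they have $z_i\ge(1-(1-\alpha)^g)/\Delta\ge\alpha\ell^2$. This has probability at least $e^{-\ell^{6.5}}$.
3. Wait for time $\alpha^{-2}$ and apply (a) to $Q'$.

An attempt lasts at most $R+2\alpha^{-2}$ and succeeds with probability at least $e^{-R\ell^7}$. At least $e^{R\ell^7}/\alpha$ attempts fit into $[8/\alpha,\,t_R-8/\alpha]$. The probability that $Q$ is full at the start of each and all fail is at most $e^{-1/\alpha}\le t_{\max}^{-2}$. By (2), $Q$ stays full from time $8/\alpha$ on, and so does $Q'$ from time $8/\alpha$ after it is filled. The total error is at most $3t_{\max}^{-2}$. ∎

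Next we record the contour estimate of oriented percolation [12]. Let the sites $(j,n)$, with $1\le j\le w$ and $n\ge1$, be *sound* or *faulty*, where $2\le w\le\infty$. A site is *wet* if it is sound and either $n=1$ or one of $(j\pm1,n-1)$ is wet. An *$r$-barrier* is a walk of at most $8r$ steps, each of sup-length one, that visits $r\ge1$ distinct faulty sites.

**Lemma 3 (Stopping the spread requires a barrier).** *If $w=\infty$ and $(1,n)$ is not wet, then a barrier starts at $(1,n)$. If $w<\infty$ and row $n$ has no wet site, then rows $1,\dots,n$ contain an $r$-barrier with $r\ge(w-1)/4$.*

*Proof.* Start from $(1,n)$ in the first case, and from every second site of row $n$ in the other. Let $\mathcal C$ be the set reached by downward diagonal steps out of sound sites. No site of $\mathcal C$ is wet, so those in row 1 are faulty.

Replace each site of $\mathcal C$ by the diamond of $\ell^1$-radius one around it, and follow the outer boundary clockwise within the strip $1\le j\le w$. In the first case we get a path from $(1,n+1)$ back to the line $j=1$. In the second we get a path from the line $j=w$ to the line $j=1$.

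At least half of the path's $k$ edges point left. Each of these is a lower edge of a diamond whose neighbor across that edge is not in $\mathcal C$, so its site is faulty. This gives at least $k/4$ faulty sites. Sites along consecutive edges are within distance two, which gives the walk. ∎

In our applications each site is faulty with probability at most $p$, and the randomness it uses overlaps that of a bounded number of other sites. Counting walks then gives, for small $p$,
$$\mathbb P(\text{an }r\text{-barrier starts at a given site})\le p^{cr}.\tag{3}$$

Finally we describe the local geometry. Divide the plane into *tiles* of side $1/3$, and into *cells* of side $b=4\lceil\ell^{10}\rceil$ indexed by $\mathbb Z^2$. Points in equal or side-adjacent tiles are neighbors. Distances between cells are sup-distances of their indices, and $u^{(k)}$ is the union of the cells within distance $k$ of $u$.

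Cut $u^{(2)}$ into 20 horizontal strips, and also into 20 vertical strips, of width $b/4$.

- The cell $u$ is *linked* if each strip is crossed lengthwise by side-adjacent nonempty tiles.
- It is *nice* if, in addition, all points in $u^{(3)}$ have degree in $[\ell^{0.9},\Delta]$.
- A point is *far-reaching* if its component extends to sup-distance $b$ from it in the plane.

Niceness depends only on the points in $u^{(4)}$. If the degrees in $u^{(3)}$ are at most $\Delta$, then $u^{(3)}$ contains at most $b^3$ points.

**Lemma 4 (Most cells are nice).** *A cell fails to be linked with probability at most $e^{-b}$, and fails to be nice with probability at most $\alpha^{\gamma-o(1)}$. A linked cell $u$ contains a far-reaching point, and all far-reaching points of $u^{(1)}$ are connected within $u^{(2)}$.*

*Proof.* An uncrossed strip is traversed the short way by at least $3b/4$ empty tiles, adjacent through sides or corners. The probability that some strip is uncrossed is thus at most $Cb(8e^{-\mu/(9\pi)})^{3b/4}\le e^{-b}$. A Poisson variable of mean $\mu$ exceeds $\Delta$ with probability at most $e^{-\Delta}$, and is below $\ell^{0.9}$ with probability $e^{-\mu+o(\ell)}$. A first-moment bound gives the estimate for niceness.

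In a linked cell the crossings form a connected grid of paths, which has points in $u$. A path from a far-reaching point of $u^{(1)}$, stopped on reaching sup-distance $3b/4$, traverses a strip inside $u^{(2)}$. It therefore crosses the grid. Two crossing edges each have an endpoint at distance less than $1/2$ from the crossing, so the path is connected to the grid. ∎

In particular, the far-reaching points along an infinite path of linked cells belong to $G_\infty$.

### 3.3 Random geometric networks: Coexistence

*Proof of Theorem 1(a).* Choose $\theta\in(\gamma/2,1)$ and group the cells into boxes of $L\times L$ cells, where $L=\lceil\alpha^{-\theta}\rceil$. Call a box *usable* if:

- all its cells are linked, and one of them is nice;
- all points within three cells of it have degree at most $\Delta$;
- it contains a far-reaching leaf.

The first two conditions hold with probability tending to one, by the estimates in the proof of Lemma 4.

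For the third, let $y$ be the center of a cell. Require the disc of radius $1+1/\mu$ about $y$ to contain exactly two points, within $1/\mu$ of $y$ and of $y+(0.9,0)$ respectively. Require also that all tiles in $y+[4/3,b+2]\times[0,1/3]$ are nonempty. This produces a far-reaching leaf and has probability at least $c\mu^{-2}\alpha^\gamma$. These events are independent for cells three apart, and $L^2\mu^{-2}\alpha^\gamma\to\infty$.

Usability has a bounded range of dependence. By the Peierls argument and ergodicity, there is almost surely an infinite self-avoiding path of usable boxes. Fix either trust or doubt, and choose in the $j$th box a corresponding reservoir $Q_j$ containing a far-reaching point. The level is $\eta=\alpha^{o(1)}$. By Lemma 4, consecutive reservoirs are joined, within two cells of their boxes, by a path of at most $R=3Lb^3$ edges. Since $\theta<1$, we have $t_R\le t_{\max}$.

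Call $(j,1)$ sound if $Q_j$ is full at time $t_R$ in the process restricted to $Q_j$. For $n\ge2$, call $(j,n)$ sound if the following holds for each neighbor $j'=j\pm1$. The restricted process of Lemma 2, started at time $(n-1)t_R$ from $z=\eta\mathbf 1_{Q_{j'}}$, has $Q_j$ full at time $nt_R$.

By Lemma 2 and the uniform initial beliefs, the fault probability tends to zero. By monotonicity, $Q_j$ is full at time $nt_R$ whenever $(j,n)$ is wet.

The rows $n\ge2$ are independent and identically distributed. By (3) and Borel–Cantelli, barriers from $(1,n)$ reach row 1 for only finitely many $n$. Lemma 3, (3) and the ergodic theorem now show that $(1,n)$ is wet for a set of $n$ of lower density at least $1/2$.

Fix an agent of $G_\infty$. Whenever $Q_1$ is full, the favored action travels to this agent along a fixed path, within one unit of time, with conditional probability bounded away from zero. The strong law for martingales shows that the agent takes that action at a positive lower rate. Its number of games grows linearly, and the argument applies to both actions. ∎

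### 3.4 Random geometric networks: Extinction

Let $\gamma>2$. We trace each contribution back to time zero through earlier contributions, and show by induction over scales that such traces cannot be arbitrarily long.

Choose $\theta\in(1,\gamma/2)$. The space and time scales are
$$L_0=1,\quad L_1=\lceil\alpha^{-\theta}\rceil,\quad L_{k+1}=L_k^{50}\ (k\ge1),\quad \Lambda_k=L_{k+1}/L_k,$$
$$T_0=e^{\ell^9},\qquad T_{k+1}=e^{\Lambda_k/\ell}.$$
We also put
$$K_k=\lceil\ell^2\rceil L_k^2,\qquad \nu_k=\lceil\ell^{35}\rceil L_k^5,\qquad h_k=\nu_k^2\lceil1/\alpha\rceil .$$
For small $\alpha$ and all $k$,
$$K_k\le L_{k+1}/\ell,\qquad h_k\le T_k,\qquad \log T_k+\log L_{k+2}+\nu_k^8/\alpha\le\Lambda_k/\ell^2.\tag{4}$$
The last inequality at $k=0$ is where $\theta>1$ is needed.

**The environment.** Fix an integer $J\ge101$ with $(\gamma-2\theta)J>200\theta$.

- A cell is *$0$-bad* if it is not nice.
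- A cell is *$(k+1)$-bad* if it contains more than $b^3L_k$ points, or if within distance $L_{k+1}$ of it there are $J$ cells that are $k$-bad and pairwise more than $10L_k$ apart.
- A cell is *$k$-safe* if, for every $j\ge k$, no $j$-bad cell lies within distance $30JL_j+20L_k$ of it.

**Lemma 5 (Bad regions are sparse).**

*(a) Almost surely, for every cell $u$ and all large $k$, all cells within $L_{k+1}$ of $u$ are $k$-safe.*

*(b) Let $u$ be $(k+1)$-safe. Every cell within $10L_{k+1}$ of $u$ contains at most $b^3L_k$ points. Those among them that are not $k$-safe are covered by $400J$ squares of radius $60JL_k$.*

*(c) Every $0$-safe cell starts an infinite self-avoiding path of side-adjacent nice cells.*

*Proof.* (a) Whether $u$ is $k$-bad depends only on the cells within $4L_k$ of $u$. Its probability $p_k$ thus satisfies
$$p_{k+1}\le(9L_{k+1}^2p_k)^J+e^{-b^3L_k}.$$
Lemma 4 and the choice of $J$ give $p_1\le L_1^{-200}$, and induction gives $p_k\le L_k^{-200}$ for all $k\ge1$. The claim for a given $k$ fails with probability $O(L_k^{-100})$, which is summable.

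(b) The bound on the number of points holds because none of these cells is $(k+1)$-bad. Such a cell can fail to be $k$-safe only through a $k$-bad cell within $20L_{k+1}$ of $u$. That region is covered by 400 squares of radius $L_{k+1}$ whose centers are not $(k+1)$-bad. So a maximal family of its $k$-bad cells, pairwise more than $10L_k$ apart, has fewer than $400J$ members. Center the squares at these.

(c) We claim that if a set $\Gamma$ of $0$-bad cells is connected through sides or corners and has diameter above $30JL_k$, then all its cells are $(k+1)$-bad. By induction they are $k$-bad. Each has cells of $\Gamma$ at distances $0,11L_k,\dots,11(J-1)L_k$, which proves the claim.

If (c) failed at $u$, a connected set $\Gamma$ of $0$-bad cells would surround $u$. Take the least $k$ with $\operatorname{diam}\Gamma\le30JL_k$. The cells of $\Gamma$ are then $k$-bad and within $30JL_k$ of $u$, a contradiction. ∎

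**The trace.** Say that agent $j$ has an *echo* on $[t,t']$ if it plays at time $t'$ with uniform $U\le(1-\alpha)^{g/m}$, where $g$ is its number of games in $(t,t')$. An echo on $[t,t']$ is also an echo on $[s,t']$ for $t<s<t'$. The agent plays fewer than $h/2$ games in time $h$ with probability at most $e^{-h/8}$. Summing over $g\ge h/2$ gives, for fixed $j$ and $s$,
$$\mathbb P(j\text{ has an echo on }[s,t']\text{ for some }t'\ge s+h)\le(3m/\alpha)\,e^{-\alpha h/(2m)}.\tag{5}$$

Suppose that $j$, in cell $u$, contributes at time $t'$. Let $t$ be the last earlier time at which it saw a co-player contribute, or $t=0$ if there is none. Its belief has shrunk by the factor $1-\alpha$ in every intervening game, so it has an echo on $[t,t']$.

The *trace* $\mathcal T$ is the union of the *segments* $\{u\}\times[t,t']$ over all contributions. From any point of $\mathcal T$ there is a *descent* to time zero: go down the segment, jump to the segment of a co-player who contributed at its lower end, and repeat. Each jump moves at most one cell.

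Give space-time the norm $\|(u,t)\|_k=\max(|u|_\infty/L_k,\,|t|/T_k)$. A *$k$-ball* is a closed ball of integer radius $r\ge1$ in this norm, centered in $L_k\mathbb Z^2\times T_k\mathbb Z$. Locate each ring and its uniforms at the cell of the focal agent, and the initial beliefs at time zero. Disjoint balls then carry independent randomness. Call an event *increasing* if it is preserved when uniforms are lowered.

For a small absolute constant $q$, a *$k$-marking* is a random set of marked $k$-balls with two properties.

- **(P1)** The event that a given ball of radius $r$ is marked is increasing, depends only on the randomness in that ball, and has probability at most $q^r$.
- **(P2)** Every $(u,t)\in\mathcal T$ with $u$ $k$-safe and $t\ge5T_k$ lies in a marked ball.

A *necklace* is a finite sequence of disjoint marked balls such that the fourfold enlargements of consecutive balls meet. Its *size* is the sum of the radii. It *starts* at every point of its first enlarged ball. A necklace of size $D$ lies within $k$-distance $8D$ of its starting points.

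**Lemma 6 (Long traces require unlikely necklaces).** *The constant $q$ can be chosen so that every $k$-marking satisfies the following.*

*(a) For $D\ge1$, a necklace of size at least $D$ starts in a given ball of radius one with probability at most $e^{-D}$.*

*(b) Let $y_0,\dots,y_n$ be points as in (P2), consecutive ones within $k$-distance one. Then a necklace of size at least $\|y_n-y_0\|_k/8$ starts at $y_0$.*

*Proof.* There are at most $2^D$ sequences of radii with sum $D$. Given the radii, the first center has at most $Cr_1^3$ positions, and each later one at most $C(r_i+r_{i+1})^3$. So there are at most $C^D$ candidates of size $D$, each marked with probability at most $q^D$. Taking $Cq\le e^{-2}$ proves (a).

For (b), choose a marked ball containing each $y_i$. The Vitali covering lemma gives a disjoint subfamily whose threefold enlargements cover all the $y_i$. The fourfold enlargements belonging to consecutive points meet. Erasing loops from this sequence leaves the required necklace. ∎

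**Lemma 7 (The first scale can be marked).** *A $0$-marking exists.*

*Proof.* For a nice cell $u$, let $H_u$ be the set of agents of $G_\infty$ in $u^{(1)}$. Each agent $i$ in $u^{(2)}$ belongs to a doubt reservoir $Q_i$ of level $\eta=\ell^{-1/2}$, which we fix independently of $u$. Call $(u,n)$ sound if both of the following hold.

1. For each $i\in H_u$, run the doubt process restricted to the union of these reservoirs, from $z=\eta\mathbf 1_{Q_i}$ at time $(n-1)T_0$. Then all $Q_j$ with $j\in H_u$ are full throughout $[nT_0,(n+2)T_0]$. For $n=1$, start instead from the true initial beliefs.
2. Start an auxiliary belief process $\hat x$ from $\mathbf 1$ at time $nT_0$. In it an agent $i\in H_u$ contributes when $U\le\hat x_i/2$, and all other agents always contribute. Then nobody in cell $u$ contributes during $[(n+1)T_0,(n+2)T_0]$.

Being faulty is increasing and depends only on $u^{(3)}\times[(n-1)T_0,(n+2)T_0]$. We show that its probability tends to zero.

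For condition 1, Lemma 4 connects $H_u$ by a tree with at most $b^3$ vertices in $u^{(2)}$. Apply Lemma 2(b) with $R=1$ successively along its edges, noting that $b^3e^{\ell^8}\le T_0$ and $3T_0\le t_{\max}$. For $n=1$ apply Lemma 2(a).

For condition 2, let $e_i(s)=\mathbb E\hat x_i(nT_0+s)$, and let $D_i$ be the Euclidean distance from $i$ to the complement of $u^{(1)}$. If $D_i\ge2$, then
$$\dot e_i=\alpha(d_i+1)(\bar e_i/2-e_i),$$
where $\bar e_i$ is a weighted average of $e_j$ over agents within distance 2 of $i$. The function $e^{-\alpha s}+2^{1-D_i/2}$ is a supersolution, and exceeds 1 where $D_i<2$ or $s=0$. It therefore bounds $e_i(s)$. The expected number of forbidden contributions is at most
$$b^3(\Delta+1)T_0\big(e^{-\alpha T_0}+2^{1-b/2}\big)\to0.$$

Now let $u$ be $0$-safe. Fix a path $u=u_1,u_2,\dots$ from Lemma 5(c), and identify $(u_j,n)$ with the site $(j,n)$ of Lemma 3. Consecutive sets $H_{u_j}$ intersect. By induction on $n$, at a wet site $(j,n)$ the true beliefs on $H_{u_j}$ are at most $1-\eta$ throughout $[nT_0,(n+2)T_0]$. Their contribution probabilities then satisfy
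$$x^{d_v/m}\le x(1-\eta)^{\ell^{0.9}/m-1}\le x/2,$$
so the auxiliary process dominates the true one. Hence, if $(1,n)$ is wet, nobody in $u$ contributes during $[(n+1)T_0,(n+2)T_0]$.

For $0$-safe $u$ and $n\ge5$, mark the following balls centered at $(u,nT_0)$:

- radius $8r+3$, if an $r$-barrier starts at $(1,n-1)$ or $(1,n)$;
- radius $r\ge3$, if an agent of $u$ has an echo on $[(n+1)T_0,t']$ with $(n+r-1)T_0\le t'<(n+r)T_0$.

Property (P1) follows from (3) and (5). For (P2), take $(u,t)\in\mathcal T$ with $nT_0\le t<(n+1)T_0$. If its segment ends before $(n+2)T_0$, then $(1,n-1)$ or $(1,n)$ is not wet, and Lemma 3 gives a ball of the first kind. Otherwise there is one of the second kind. ∎

**Lemma 8 (Markings pass to the next scale).** *If a $k$-marking exists, then so does a $(k+1)$-marking.*

*Proof.* We drop the index $k$ from $\Lambda,K,\nu,h$. Necklaces refer to the given $k$-marking.

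We mark only balls whose center $(u^*,t^*)$ has $t^*\ge5T_{k+1}$ and lies within $L_{k+1}$ of a $(k+1)$-safe cell. Fix such a center and put
$$W=\{u:|u-u^*|_\infty\le4L_{k+1}\}\times[t^*-T_{k+1},\,t^*+T_{k+1}].$$
Let $Z$ be the set of cells within $6L_{k+1}$ of $u^*$ that are not $k$-safe. For $i=1,2,3$, let $Z_i$ be the set of cells within $iK$ of $Z$. By Lemma 5(b), $Z_i$ is covered by $400J$ squares of radius $(i+1)K$, and $Z_3$ contains at most $\nu$ agents.

**Step 1: Cuts.** We define a rare event that silences the unsafe region. Put
$$S=\lfloor T_{k+1}^{1/2}\rfloor,\qquad D_0=K/(20L_k),\qquad \xi=(\alpha/\nu)(1-\alpha)^{2h\nu}.$$
The *trial times* are $t^*-iS$ for $1\le i\le S$. A trial time $s$ is a *cut* if four conditions hold.

1. In each of the $h/\nu$ consecutive intervals of length $\nu$ in $[s,s+h]$, every agent of $Z_3$ is focal at least once and at most $2\nu$ times.
2. All uniforms of agents of $Z_2$ during $[s,s+h]$ exceed $1-\xi/m$.
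3. No necklace with size in $[D_0,\Lambda/\sqrt\ell)$ starts in $W$ at a time in $[s,s+h]$.
4. No agent of $Z_1$ has an echo on $[s+h/2,t']$ with $s+h\le t'\le s+S/2$.

Conditions 1, 3 and 4 fail with probabilities at most
$$2he^{-\nu/3},\qquad C\Lambda^2e^{-D_0},\qquad (3m\nu/\alpha)e^{-\nu^2/(4m)},$$
by Poisson tail bounds, Lemma 6(a) and (5). So all three hold with probability at least $1/2$.

Given clocks satisfying condition 1, condition 2 involves at most $2h\nu^2\le4\nu^4/\alpha$ uniforms. Since $\log(m/\xi)\le9\nu^3$, it has probability at least $e^{-\nu^8/\alpha}$. Conditions 2–4 are complements of increasing events, so given the clocks they are positively correlated by Harris's inequality [13]. Thus
$$\mathbb P(s\text{ is a cut})\ge\tfrac12e^{-\nu^8/\alpha}.\tag{6}$$
By (4), this event uses only times in $(s-S/4,\,s+S/2]$. Different trials are therefore independent.

Conditions 1 and 2 have the following consequence.

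> **(∗)** An agent of $Z_2$ that sees a defection after time $s$ defects in all its later games up to time $s+h$.

Indeed, it plays at most $2h\nu$ games in that period, each with at most $\nu$ players. Its belief therefore stays at most $1-\xi$, and its contribution probability at most $(1-\xi)^{1/m}\le1-\xi/m$.

**Step 2: The marking.** Mark the following $(k+1)$-balls centered at $(u^*,t^*)$:

- radius $10$, if no trial time is a cut;
- radius $10+\lceil8D/\Lambda\rceil$, if a necklace of size $D\ge\Lambda/\sqrt\ell$ starts in $W$;
- radius $10+\lceil(t'-s)/T_{k+1}\rceil$, if for a trial time $s$ an agent of $Z_1$ has an echo on $[s+h/2,t']$ with $t'>s+S/2$.

These events are increasing. Since $T_{k+1}\ge\Lambda T_k$, each depends only on the ball it marks.

By (4) and (6), the first rule applies with probability at most $\exp(-\frac12Se^{-\Lambda/\ell^2})\le q^{10}$.

To mark a radius $r\ge11$, the second rule needs $D\ge r\Lambda/(12\sqrt\ell)$. The set $W$ is covered by at most $e^{2\Lambda/\ell}$ unit $k$-balls, so this has probability at most $\exp(2\Lambda/\ell-r\Lambda/(12\sqrt\ell))\le q^r/2$.

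To mark radius $r$, the third rule needs an echo of length at least $rS/48$. By (5), this has probability at most $(3mS\nu/\alpha)e^{-\alpha rS/(96m)}\le q^r/2$. This proves (P1).

**Step 3: The trace is covered.** Let $(u,t)\in\mathcal T$, with $u$ $(k+1)$-safe and $t\ge5T_{k+1}$. Choose a center with $|u-u^*|_\infty\le L_{k+1}$ and $t^*\le t<t^*+T_{k+1}$. Every ball with this center contains $(u,t)$. Suppose none is marked.

Then there is a cut $s$. By its conditions 3 and 4, together with the absence of marks:

- **(A)** No necklace of size at least $D_0$ starts in $W$ at a time in $[s,s+h]$.
- **(B)** No agent of $Z_1$ has an echo on $[s+h/2,t']$ with $t'\ge s+h$.

Follow a descent from $(u,t)$ down to time $s+h$. It cannot reach distance $3L_{k+1}$ from $u^*$ on the way. Otherwise, by Lemma 5(b), it would cross a square annulus of width at least $L_{k+1}/(400J)$ that avoids $Z$. Lemma 6(b) would then give a necklace of size at least $\Lambda/(3200J)\ge\Lambda/\sqrt\ell$ starting in $W$, and hence a mark.

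So at time $s+h$ the descent is on a segment $[t'',t']$ of an agent $j$ within $3L_{k+1}$ of $u^*$.

*Case 1: $j$ is outside $Z_1$.* Continue the descent until it has moved $k$-distance $K/L_k$. It stays in $k$-safe cells and above time $5T_k$. Lemma 6(b) then contradicts (A).

*Case 2: $j$ is in $Z_1$.* By (B), we have $t''\in(s+h/2,s+h]$. So a co-player $j'$, within $K+1$ cells of $Z$, contributes at time $t''$.

Take an infinite self-avoiding path from $j'$ in $G_\infty$, and stop it just before it leaves $Z_2$. It has at most $\nu$ agents. Its diameter is at most $400J(6K+1)$ cells, so it stays within $4L_{k+1}$ of $u^*$. Consider its final stretch, after the last visit to distance at most $K+1$ from $Z$. This stretch lies in $k$-safe cells, and its ends are at least $K-2$ cells apart.

Each agent of the stretch is focal in some game during $[s,s+\nu]$. If each contributed in that game, these contributions would form a sequence as in Lemma 6(b), contradicting (A). So one of them defects while focal.

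Its predecessor on the path sees this defection. By (∗), the predecessor defects when it is focal in the next interval of length $\nu$. Continuing along the path, $j'$ sees a defection by time $s+\nu^2\le s+h/2$. By (∗) it cannot contribute at time $t''$.

Both cases are contradictory, which proves (P2). ∎

*Proof of Theorem 1(b).* Lemmas 7 and 8 give markings at every scale. Fix a cell $u$, let $k$ be large enough for Lemma 5(a), and put $\tau_k=(\Lambda_k+5)T_k$.

A contribution in $u$ during $[\tau_k,\tau_{k+1}]$ starts a descent that covers $k$-distance $\Lambda_k$ in $k$-safe cells, at times at least $5T_k$. By Lemma 6 and (4), the probability of such a contribution is at most
$$\tau_{k+1}e^{-\Lambda_k/8}\le\exp(2\Lambda_k/\ell-\Lambda_k/8).$$
This is summable in $k$, and Borel–Cantelli completes the proof. ∎

### 3.5 Random geometric networks: Heavy tails

*Proof of Theorem 1(c).* Finiteness of $\sigma$ follows from (b) and the Mecke formula.

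For the lower bound we build a comb with $w$ teeth at the origin. Take discs of radius $0.01$ centered at $(0.9k,0)$ for $1\le k\le2w$, and at $(1.8j,0.9)$ for $0\le j<w$. Require that the rectangle $[-2,1.8w+0.2]\times[-2,2]$ contains one Poisson point in each disc and no others.

Tile the half-plane to the right of the rectangle by squares of side $1/3$. Require that a tile with corner $(1.8w+0.2,0)$ lies in an infinite cluster of nonempty tiles. This last event has probability at least $1/2$ for large $\mu$. The whole configuration has probability at least $e^{-C\mu w}$, and it puts the origin in $G_\infty$.

Each tooth and its neighbor form a trust reservoir of level $\eta=32^{-m/(m-1)}$. Call these $Q_1,\dots,Q_w$, with the origin in $Q_1$. Lemma 2 applies to consecutive ones with $R=2$. Condition on all of them being full initially, which has probability at least $4^{-w}$.

Define sound sites as in §3.3. By Lemma 2(b), the fault probability in every row is at most $2e^{-\eta/(100\alpha)}$. By Lemma 3 and (3),
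$$\mathbb P(\text{no reservoir is full at time }nt_R)\le nw\,e^{-cw/\alpha},$$
where $c$ depends only on $m$. Take $n=\lceil t\rceil$ and $w=\lceil2\alpha c^{-1}\log t\rceil$. For large $t$ the bound is at most $1/2$.

From any full reservoir, at most $w$ applications of Lemma 2(b) fill $Q_1$ with probability at least $2^{-w}$. The origin then contributes in its next game with probability at least $\eta^3$. Altogether $\mathbb P(\sigma>t)\ge e^{-C\mu w}$, which gives the stated bound after enlarging $C$. Since $\alpha\mu\to0$, the mean is infinite for small $\alpha$. ∎

### 3.6 Finite networks, and metastability

The key fact is that $\Phi$ becomes concave in logarithmic coordinates. Uniqueness then follows by Krasnosel'skii's classical argument [14].

**Lemma 9 (There is at most one mixed profile).** *In the setting of Theorem 2, $\Phi$ has at most one fixed point other than $\mathbf 0$ and $\mathbf 1$. If it exists, it lies in $(0,1)^N$ and $\delta<m<\rho$.*

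*Proof.* If a coordinate of a fixed point is 0 or 1, then by (1) all neighboring coordinates have the same value. By connectivity, any fixed point $x\ne\mathbf 0,\mathbf 1$ is therefore interior. Summing (1) with weights $d_i+1$ gives
$$\sum_v\sum_{j\in N[v]}\big(x_j^{d_v/m}-x_j\big)=0.$$
Not all degrees equal $m$, so there are degrees on both sides of $m$. Hence $\delta<m$, and some edge $i_0i_1$ has $d_{i_0}\ne d_{i_1}$.

Put $y=-\log x$, and let $\mathbb E_i$ denote the average over $(v,j)$ in (1). Then
$$e^{-y_i}=\mathbb E_ie^{-d_vy_j/m},\qquad \mathbb E_i[d_vy_j]=(My)_i.$$
Jensen's inequality gives $y\le My/m$. It is strict at $i_0$, where $d_vy_j$ takes the distinct values $d_{i_0}y_{i_1}$ and $d_{i_1}y_{i_1}$. Pairing with the left Perron vector gives $m<\rho$.

Suppose $x'=e^{-y'}$ is a second interior fixed point. After exchanging the two if necessary, $\omega=\min_iy'_i/y_i\in(0,1)$. Then $x'\le x^\omega$ coordinatewise, and
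$$x'_i=\Phi_i(x')\le\Phi_i(x^\omega)\le\Phi_i(x)^\omega=x_i^\omega.$$
Equality holds throughout at a minimizing $i$. Equality in the first inequality forces the neighbors of $i$ to be minimizers too, so all vertices are. But the second inequality is again Jensen's, and it is strict at $i_0$. ∎

*Proof of Theorem 2.* We define two barriers, using a small $s>0$.

- If $m>\delta$, choose $v$ of degree $\delta$ and put $\underline x=s\mathbf 1_{N[v]}$. On $N[v]$ we have $\Phi_i(\underline x)\ge s^{\delta/m}/N>s$. If $m\le\delta$, put $\underline x=\mathbf 0$.
- If $m<\rho$, let $\phi$ be the right Perron vector with maximum 1 and put $\bar x=\mathbf 1-s\phi$. Then $\Phi(\bar x)=\mathbf 1-s(\rho/m)\phi+O(s^2)<\bar x$. If $m\ge\rho$, put $\bar x=\mathbf 1$.

The iterates $\Phi^k(\underline x)$ increase to a fixed point, which is not $\mathbf 0$ if $m>\delta$. The iterates $\Phi^k(\bar x)$ decrease to a fixed point, which is not $\mathbf 1$ if $m<\rho$. By Lemma 9 the two limits coincide in each of the three cases, and their common value $x^*$ has the stated form.

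Take $s$ so small that $x(0)\in[2s,1-2s]^N$ with probability at least $1-\varepsilon/2$. Apply Lemma 1 to each coordinate with a nontrivial barrier, with $t_0=0$, with $\zeta$ the exit time from $[\underline x,\bar x]$, and with $\beta$ slightly above the barrier's $z$-value. It shows that the process stays in $[\underline x,\bar x]$ until time $e^{c/\alpha}$, with probability tending to one.

While the process stays in an order interval $[a,a']$, its mean observations of trust lie in $[\Phi(a),\Phi(a')]$. By Lemma 1, after a further time $O(1/\alpha)$ it stays in any prescribed neighborhood of the latter interval until time $e^{c/\alpha}$, for a smaller $c$. This again has probability tending to one.

Since $\Phi$ is continuous, $k$ repetitions confine the process to any prescribed neighborhood of $[\Phi^k(\underline x),\Phi^k(\bar x)]$. Taking $k$ large proves the theorem. ∎

The matrix $M$ is self-adjoint for the weights $d_i+1$. Its Rayleigh quotient at $\mathbf 1$ is $\sum_vd_v(d_v+1)/\sum_v(d_v+1)$, which exceeds the mean degree on any irregular graph. At $m=4$, therefore, every connected network with mean degree at least four and one agent of degree at most three is metastable for slow learners.

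## 4 Conclusion

### 4.1 Summary and discussion

On a finite regular network, slow learners lose trust once the degree exceeds $m$. On the infinite random geometric network, trust survives up to mean degree about $2\log(1/\alpha)$, whatever the value of $m>1$. It is sustained by small groups that make up a vanishing fraction of the population. This supports the suggestion in [1] that linked small groups can keep cooperation alive, and it quantifies how rare they may be.

Beyond the threshold trust dies out everywhere. Rare sparse regions nevertheless make the expected waiting time infinite.

### 4.2 Future work

Our proofs require small $\alpha$ and do not cover the value $\alpha=0.3$ simulated in [1], or the critical case $\gamma=2$. Theorem 1(c) is a lower bound. We have not proved a matching power-law upper bound, or the catastrophe principle tested numerically in [1]. It would also be useful to know how Theorem 2 changes for payoff distributions under which $\Phi$ loses its concavity in logarithmic coordinates.

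## Appendix A: Intuitive explanation of the threshold

This appendix is informal and ignores powers of $\log(1/\alpha)$.

An agent remembers about $1/\alpha$ games. A small group loses its trust only after that many unlucky games in a row, so it retains trust for a time of about $e^{1/\alpha}$. Passing a contribution through $R$ distrustful agents has probability about $e^{-R}$. During its lifetime, a small group can therefore restore trust in other small groups up to distance about $1/\alpha$.

At mean degree $\mu$, small groups have density about $e^{-\mu}$, so in the plane they are about $e^{\mu/2}$ apart. They can sustain one another when $e^{\mu/2}<1/\alpha$, that is, when $\mu<2\log(1/\alpha)$.
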